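# Splitting Without Lagrange Multipliers for Coercive Problems and Bilevel Systems of Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Algorithms for bilevel systems of equilibrium problems usually let the upper-level step tend to zero. Splitting methods keep it constant, but their standard theory assumes Lagrange multipliers, which bilevel problems need not have. We remove this assumption for the three-operator splitting of two closed convex functions and a cocoercive operator in a Hilbert space. Under a coercivity condition, the primal iterates are bounded, the residual is $O(n^{-1/2})$, and every weak cluster point is a solution. A shifted version holds for inconsistent problems whose gap is attained. In finite dimensions it suffices that the solution set be nonempty and bounded: the Douglas–Rachford and ADMM iterates then approach it, and their objective values converge. For bilevel systems with a strongly monotone Lipschitz upper level, we obtain strong convergence with a constant step. This uses projections onto the individual lower-level solution sets, which can be avoided for monotone affine mixed variational inequalities. Three examples show the limits of the results.

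**Keywords:** bilevel system of equilibrium problems; Douglas–Rachford splitting; ADMM; constraint qualification

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $f,g_1,\dots,g_N:H\times H\to\mathbb R$ vanish on the diagonal, and put
$$\Omega_i=\{x\in C: g_i(x,y)\ge0\ \text{ for all }y\in C\}.$$
The bilevel system of equilibrium problems is
$$\text{find }x^*\in\Omega=\bigcap_{i=1}^N\Omega_i\ \text{ with }\ f(x^*,y)\ge0\ \text{ for all }y\in\Omega.\tag{1}$$

The case $N=1$ goes back to [1,2]. For general $N$, Plubtieng and Yuying [3] average $N$ inertial subgradient extragradient steps to obtain a point $t_n$. They then take a hybrid steepest descent step [4],
$$x_{n+1}=t_n-\alpha_n\gamma Ft_n,\qquad \alpha_n\to0,\qquad \sum_n\alpha_n=\infty,\tag{2}$$
where $Fx$ is a subgradient of $f(x,\cdot)$ at $x$. Vanishing parameters also drive the general convergence results of [5–7]. They make constraint qualifications unnecessary, but they slow the method down: the algorithm of [3] never converges linearly when $Fx^*\ne0$ (Remark 2).

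The usual alternative is splitting with constant parameters. For convex functions $\varphi,\psi$ and a cocoercive operator $F$, the method of Davis and Yin [8] reads
$$\begin{cases}x_n=\operatorname{prox}_{\gamma\varphi}(z_n),\\ y_n=\operatorname{prox}_{\gamma\psi}(2x_n-z_n-\gamma Fx_n),\\ z_{n+1}=z_n-\lambda(x_n-y_n).\end{cases}\tag{3}$$
It contains the Douglas–Rachford method [9], the alternating direction method of multipliers (ADMM) [10], and the generalized forward–backward method [11]. The problem to be solved is $0\in Fx+\partial(\varphi+\psi)(x)$. The standard convergence theorems [8–14], however, assume that there is a point with
$$0\in Fx+\partial\varphi(x)+\partial\psi(x).\tag{4}$$
This says that Lagrange multipliers exist, or equivalently that the map $z_n\mapsto z_{n+1}$ has a fixed point. Such a condition is also assumed for best approximation in [15] and, after a shift, for inconsistent problems in [16].

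Nothing guarantees multipliers for (1). If $\Omega_1,\Omega_2$ are externally tangent discs, they exist only when $Fx^*$ is parallel to the common normal.

Two earlier lines of work without (4) are closest to ours. Dykstra's algorithm needs no multipliers [17], even for inconsistent systems [18,19], but it treats the particular operator $Fx=x-a$. For $F=0$ in finite dimensions, Ryu, Liu and Yin [20] assume only that the primal and dual optimal values agree. For a finite optimal value, they prove that $x_n-y_n\to0$ and that $\varphi(x_n)+\psi(y_n)$ tends to that value *in the mean and along a subsequence*. This leaves open whether the values converge, whether $\{x_n\}$ is bounded, and whether all its cluster points are solutions.

We answer these three questions positively for coercive problems, in any Hilbert space and for any cocoercive $F$ (Theorem 1). In finite dimensions, every problem with a nonempty bounded solution set is covered (Corollaries 1 and 2). We then solve (1) with a constant step (Theorems 2 and 3). To the best of our knowledge, Theorem 1 is new even for $F=0$ in finite dimensions.

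Without a fixed point, Fejér monotonicity is unavailable. We replace it by an inequality between the iterations $n$ and $2n$. In the consistent case it says that $s_n=1+\sqrt n\,\|x_n-y_n\|$ satisfies $s_{2n}\le Ks_n^{3/4}$, so that $\{s_n\}$ is bounded.

## 2. Preliminaries

We write $\Gamma_0(H)$ for the proper lower semicontinuous convex functions on $H$. They are weakly lower semicontinuous and have continuous affine minorants. For $\varphi\in\Gamma_0(H)$, the relation $x=\operatorname{prox}_{\gamma\varphi}(z)$ means $z-x\in\gamma\partial\varphi(x)$. The indicator function of a set $D$ is $\iota_D$, and $P_D$ is the metric projection.

An operator $F:H\to H$ is called

(i) *$\beta$-strongly monotone* if $\langle Fx-Fy,x-y\rangle\ge\beta\|x-y\|^2$ for all $x,y$;

(ii) *$\nu$-cocoercive* if $\langle Fx-Fy,x-y\rangle\ge\nu\|Fx-Fy\|^2$ for all $x,y$.

Here $\beta,\nu>0$. A $\beta$-strongly monotone $L$-Lipschitz operator is $\beta/L^2$-cocoercive. A constant operator is $\nu$-cocoercive for every $\nu$.

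**Lemma 1** (Minty). *Let $h\in\Gamma_0(H)$ and let $F$ be continuous. If $h(x)-h(p)+\langle Fp,x-p\rangle\le0$ for all $p\in\operatorname{dom}h$, then $x\in\operatorname{dom}h$ and $\langle Fx,p-x\rangle+h(p)-h(x)\ge0$ for all $p$.*

**Proof.** Clearly $h(x)<\infty$. Apply the hypothesis at $x+t(p-x)$, use convexity, divide by $t$, and let $t\downarrow0$. □

The next estimate is known. We include its short proof.

**Lemma 2** (cf. [8,13]). *Let $\varphi,\psi\in\Gamma_0(H)$, let $F$ be $\nu$-cocoercive, and let $\gamma>0$ and $0<\lambda<2-\gamma/(2\nu)$. Let $x(z),y(z)$ be the points computed from $z$ in (3). Put $Rz=x(z)-y(z)$ and $T=I-\lambda R$. There is $\delta>0$ such that, for all $z,z'$,*
$$\|Tz-Tz'\|^2\le\|z-z'\|^2-\delta\big(\|Rz-Rz'\|^2+\|Fx(z)-Fx(z')\|^2\big).$$

**Proof.** Replacing $(\varphi,\psi,F,\nu)$ by $(\gamma\varphi,\gamma\psi,\gamma F,\nu/\gamma)$, we may take $\gamma=1$. With $v=Fx$, we have $a=z-x\in\partial\varphi(x)$ and $b=Rz-a-v\in\partial\psi(y)$. Let $\Delta$ denote the difference between the values at $z$ and $z'$. Monotonicity gives
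$$0\le\langle\Delta a,\Delta x\rangle+\langle\Delta b,\Delta y\rangle=\langle\Delta z,\Delta R\rangle-\|\Delta R\|^2-\langle\Delta v,\Delta x\rangle+\langle\Delta v,\Delta R\rangle.$$
Hence
$$\|\Delta T\|^2\le\|\Delta z\|^2-2\lambda\Big[(1-\tfrac\lambda2)\|\Delta R\|^2-\langle\Delta v,\Delta R\rangle+\nu\|\Delta v\|^2\Big].$$
The bracket is positive definite because $4\nu(1-\lambda/2)>1$. □

**Lemma 3.** *Let $B$ be a linear map between Euclidean spaces. Let $\Theta$ be a lower semicontinuous function on its domain, with values in $(-\infty,+\infty]$, such that $\Theta(t\xi)\le t\Theta(\xi)$ for $0<t\le1$. If $\{\xi\in\ker B:\Theta(\xi)\le0\}$ is bounded, then there are $c,M>0$ with*
$$\Theta(\xi)+M\|B\xi\|\ge c\|\xi\|-M\qquad\text{for all }\xi.$$

**Proof.** Choose $\rho>0$ such that $\Theta(\xi)>0$ whenever $\|\xi\|=\rho$ and $B\xi=0$. The open sets $\{\xi:\Theta(\xi)+m\|B\xi\|>1/m\}$, $m\in\mathbb N$, increase and cover the sphere of radius $\rho$. So one of them contains it.

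For that $m$ and $\|\xi\|\ge\rho$, the choice $t=\rho/\|\xi\|$ gives $\Theta(\xi)+m\|B\xi\|\ge\|\xi\|/(m\rho)$. On the ball of radius $\rho$, the function $\Theta$ is bounded below. □

**Lemma 4** ([21]). *Let $\Pi$ be a continuous piecewise affine map between Euclidean spaces, with nonempty zero set $Z$. There are $K,\tau>0$ such that $\operatorname{dist}(z,Z)\le K\|\Pi z\|$ whenever $\|\Pi z\|\le\tau$.*

We study the iteration (3) under the following assumptions.

**Conditions I**

1. $\varphi,\psi\in\Gamma_0(H)$, and $F:H\to H$ is $\nu$-cocoercive.
2. $\gamma>0$ and $0<\lambda<2-\gamma/(2\nu)$.
3. The set $\operatorname{dom}\varphi-\operatorname{dom}\psi$ has an element $d$ of least norm.

The last condition holds with $d=0$ whenever the domains meet. In general, convexity shows that $d$ is unique and that
$$\langle d,x-y-d\rangle\ge0\qquad(x\in\operatorname{dom}\varphi,\ y\in\operatorname{dom}\psi).\tag{5}$$
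Put $h(x)=\varphi(x)+\psi(x-d)$. The solution set is
$$S=\{x^*\in\operatorname{dom}h:\ \langle Fx^*,p-x^*\rangle+h(p)-h(x^*)\ge0\ \text{ for all }p\in H\}.$$
We call the problem *coercive* if there are $p_0\in\operatorname{dom}h$ and $c,M>0$ with
$$\varphi(x)+\psi(y)+\langle Fx,x-p_0\rangle\ge c\|x\|-M(1+\|x-y\|)\qquad(x,y\in H).\tag{6}$$
This is a condition at infinity, and it does not restrict how the domains touch. It holds, for example, if either domain is bounded.

For Problem (1) we use the following assumptions.

**Conditions II**

1. For some $\beta>0$, we have $f(x,y)+f(y,x)\le-\beta\|x-y\|^2$ on $H\times H$. There is an $L$-Lipschitz map $F:H\to H$ with $f(x,y)\ge\langle Fx,y-x\rangle$ for all $x,y$.
2. Each $\Omega_i$ is nonempty, closed and convex.

The second condition holds under the lower-level assumptions of [3]. The first makes $F$ $\beta$-strongly monotone. It also shows that a solution of the variational inequality for $F$ on a set is the unique solution of the equilibrium problem for $f$ on that set.

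## 3. Main Results

The following method for (1) has no factor $\alpha_n$. Instead, it keeps one correction vector for each lower-level problem.

**The corrected parallel projection algorithm (CPP Algorithm)**

*Initialization.* Choose $0<\gamma<2\beta/L^2$, weights $\eta_i>0$ with sum $1$, and a summable sequence $\varepsilon_n\ge0$. Choose $x_0,x_1\in H$ and set $q_1^i=0$.

**Step 1.** Choose $\theta_n\ge0$ with $\theta_n\|x_n-x_{n-1}\|\le\varepsilon_n$, and set $w_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 2.** For each $i$, find $y_n^i$ with
$$\|y_n^i-P_{\Omega_i}(w_n-\gamma Fw_n+q_n^i)\|\le\varepsilon_n.$$

**Step 3.** Set
$$x_{n+1}=\sum_{i=1}^N\eta_iy_n^i,\qquad q_{n+1}^i=q_n^i+x_{n+1}-y_n^i.$$

**Remark 1.** For $\varepsilon_n=0$, this is the method of [11], an instance of (3) in $H^N$. If also $Fx=x-a$ and $\gamma=1$, it is the parallel Dykstra algorithm. Our contribution is its convergence without multipliers for general $F$.

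We first analyze (3) under Conditions I. In Lemmas 5 and 6 and in the proof of Theorem 1, we rescale so that $\gamma=1$. This affects neither $S$ nor coercivity. Put
$$v_n=Fx_n,\qquad r_n=x_n-y_n-d,\qquad u_n=z_n+n\lambda d,\qquad V_n=\varphi(x_n)+\psi(y_n).$$
Then $u_{n+1}=u_n-\lambda r_n$, and
$$a_n=z_n-x_n\in\partial\varphi(x_n),\qquad b_n=r_n+d-a_n-v_n\in\partial\psi(y_n).\tag{7}$$
By (5), $\kappa_n=\langle d,r_n\rangle\ge0$. Define $e_n\ge\|r_n\|$ by
$$e_n^2=\|x_n-y_n\|^2-\|d\|^2=\|r_n\|^2+2\kappa_n.$$
From now on, $\Delta$ denotes the forward difference in $n$. Lemma 2, applied to $z_n$ and $z_{n+1}$, gives
$$\delta\big(\|\Delta r_n\|^2+\|\Delta v_n\|^2\big)\le\lambda^2(e_n^2-e_{n+1}^2).\tag{8}$$
In particular, $\{e_n\}$ is nonincreasing and $\{r_n\}$ is bounded.

For $p\in\operatorname{dom}h$, define
$$\begin{aligned}G_n(p)&=V_n-h(p)+\langle v_n,y_n+d-p\rangle,\\ \Lambda_n(p)&=G_n(p)-\langle z_n,r_n\rangle-\langle r_n+d,y_n+d-p\rangle.\end{aligned}$$
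Our first inequality is of the telescoping type used in [8,20].

**Lemma 5.** *For every $p\in\operatorname{dom}h$ and $n\ge0$,*
$$G_n(p)+n\lambda\kappa_n\le\langle u_n-p,r_n\rangle=\frac{\|u_n-p\|^2-\|u_{n+1}-p\|^2}{2\lambda}+\frac\lambda2\|r_n\|^2.\tag{9}$$

**Proof.** By (7) and the identity $a_n+y_n+d=z_n-r_n$,
$$\begin{aligned}V_n-h(p)&\le\langle a_n,x_n-p\rangle+\langle b_n,y_n+d-p\rangle\\&=\langle a_n,r_n\rangle+\langle r_n+d-v_n,y_n+d-p\rangle\\&=\langle z_n-p,r_n\rangle-\|r_n\|^2+\langle d-v_n,y_n+d-p\rangle.\end{aligned}$$
By (5), $\langle d,y_n+d-p\rangle\le0$. Substituting $z_n=u_n-n\lambda d$ gives the inequality in (9). The equality follows from $u_{n+1}=u_n-\lambda r_n$. □

The second inequality compares consecutive iterates. The quantity $\Lambda_n$ plays the role of a Lagrangian value. It increases by a multiple of $e_{n+1}^2$, up to terms involving only the differences controlled by (8).

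**Lemma 6.** *For every $p\in\operatorname{dom}h$ and $n\ge0$,*
$$\frac\lambda2e_{n+1}^2\le\Delta\Lambda_n(p)+\langle x_n+\lambda r_{n+1},\Delta r_n\rangle+\langle y_{n+1}+d-p,\Delta r_n-\Delta v_n\rangle.\tag{10}$$

**Proof.** The subgradient inequalities at $x_n$ and $y_n$ give
$$\Delta V_n\ge\langle a_n,\Delta x_n\rangle+\langle b_n,\Delta y_n\rangle=\langle z_n-x_n,\Delta r_n\rangle+\langle r_n+d-v_n,\Delta y_n\rangle.$$
Moreover,
$$\begin{aligned}\Delta\langle z_n,r_n\rangle&=\langle z_n,\Delta r_n\rangle-\lambda\langle r_n+d,r_{n+1}\rangle,\\ \Delta\langle r_n+d-v_n,y_n+d-p\rangle&=\langle r_n+d-v_n,\Delta y_n\rangle+\langle\Delta r_n-\Delta v_n,y_{n+1}+d-p\rangle.\end{aligned}$$
Subtracting these two identities from the inequality, we obtain
$$\Delta\Lambda_n(p)\ge\lambda\langle r_n+d,r_{n+1}\rangle-\langle x_n,\Delta r_n\rangle-\langle\Delta r_n-\Delta v_n,y_{n+1}+d-p\rangle.$$
Finally,
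$$\langle r_n+d,r_{n+1}\rangle=\|r_{n+1}\|^2+\kappa_{n+1}-\langle\Delta r_n,r_{n+1}\rangle\ge\tfrac12e_{n+1}^2-\langle\Delta r_n,r_{n+1}\rangle.\qquad\square$$

**Theorem 1.** *Let Conditions I hold, and run (3) from any $z_0\in H$. Suppose that the problem is coercive, or that $\{x_n\}$ is bounded. Then:*

*(a) $\{x_n\}$ is bounded, $\|x_n-y_n-d\|=O(n^{-1/2})$, and $\|z_n+n\lambda d\|=o(n^{1/2})$.*

*(b) $S$ is nonempty and contains every weak cluster point of $\{x_n\}$.*

*(c) For every $x^*\in S$,*
$$\varphi(x_n)+\psi(y_n)+\langle Fx^*,x_n-x^*\rangle\to h(x^*),\qquad\langle Fx_n-Fx^*,x_n-x^*\rangle\to0.$$

*If Conditions I hold and $F$ is strongly monotone or $\varphi$ is strongly convex, then the problem is coercive and $\{x_n\}$ converges strongly to the only point of $S$.*

**Proof.** The letter $K$ denotes constants that are independent of $n$ and may change from line to line. Put $s_n=1+\sqrt n\,e_n$. Since $\{e_n\}$ is nonincreasing,
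$$s_k\le\sqrt2\,s_n\qquad(n\le k\le2n).\tag{11}$$
The proof has five steps.

**Step 1.** *There are $p_0\in\operatorname{dom}h$ and $c_0>0$ such that*
$$G_n(p_0)\ge c_0\|x_n\|-K.\tag{12}$$

If $\{x_n\}$ is bounded, so are $\{y_n\}$ and $\{v_n\}$. Then $\{V_n\}$ is bounded below, and (12) is immediate.

Suppose instead that (6) holds, and put $I_n=V_n+\langle v_n,x_n-p_0\rangle$. Since $\{x_n-y_n\}$ is bounded, (6) gives $I_n\ge c\|x_n\|-K$. Cocoercivity and affine minorants of $\varphi,\psi$ give
$$I_n\ge\nu\|v_n-Fp_0\|^2-K(1+\|x_n\|).$$
A convex combination with a small weight $t>0$ on the second bound yields
$$I_n\ge\tfrac c2\|x_n\|+t\nu\|v_n-Fp_0\|^2-K.$$
Now $G_n(p_0)=I_n-h(p_0)-\langle v_n,r_n\rangle$. Since $\{r_n\}$ is bounded, Young's inequality gives $|\langle v_n,r_n\rangle|\le t\nu\|v_n-Fp_0\|^2+K$. This proves (12).

**Step 2.** *For $n\ge1$,*
$$\|u_n\|\le K\sqrt n,\qquad\sum_{k=0}^n(1+\|x_k\|)\le Kn,\tag{13}$$
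$$1+\|x_n\|\le Ks_n,\qquad|\Lambda_n(p_0)|\le Ks_n.\tag{14}$$

By (9) and (12),
$$\|u_{n+1}-p_0\|^2+2\lambda c_0\|x_n\|\le\|u_n-p_0\|^2+K.$$
Summation gives (13). It follows that $|\langle u_n,r_n\rangle|\le Ks_n$ and $|\langle u_n-p_0,r_n\rangle|\le Ks_n$.

Using (9), (12) and $\kappa_n\ge0$ again, we see that $\|x_n\|$, $|G_n(p_0)|$ and $n\kappa_n$ are all at most $Ks_n$. Hence
$$|\langle z_n,r_n\rangle|\le|\langle u_n,r_n\rangle|+n\lambda\kappa_n\le Ks_n.$$
The last term of $\Lambda_n(p_0)$ is at most $K(1+\|x_n\|)$ in absolute value. This proves (14).

**Step 3.** *The sequence $\{s_n\}$ is bounded.*

By (11), (13) and (14),
$$\sum_{k=n}^{2n}(1+\|x_k\|)^2\le Ks_n\sum_{k=n}^{2n}(1+\|x_k\|)\le Kns_n.$$
Lemma 6 gives
$$\frac\lambda2e_{k+1}^2\le\Delta\Lambda_k(p_0)+K(1+\|x_k\|+\|x_{k+1}\|)(\|\Delta r_k\|+\|\Delta v_k\|).$$
Sum over $n\le k<2n$. The Cauchy–Schwarz inequality and (8) yield
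$$\frac\lambda2\,ne_{2n}^2\le\Lambda_{2n}(p_0)-\Lambda_n(p_0)+K(ns_n)^{1/2}e_n\le Ks_n^{3/2}.$$
Thus, for a fixed constant $K_1$,
$$s_{2n}\le K_1s_n^{3/4}\qquad(n\ge1).$$
By induction, $s_{2^j}\le\max\{s_1,K_1^4\}$ for all $j$, and (11) bounds the whole sequence. Therefore $\|r_n\|=O(n^{-1/2})$. By (14), the sequences $\{x_n\}$, $\{y_n\}$ and $\{v_n\}$ are bounded.

**Step 4.** *The set $S$ is nonempty, and $\|u_n\|=o(\sqrt n)$.*

For $p\in\operatorname{dom}h$, put
$$W_n(p)=V_n-h(p)+\langle Fp,x_n-p\rangle,\qquad Q_n(p)=\langle v_n-Fp,x_n-p\rangle\ge0.$$
Then $G_n(p)=W_n(p)+Q_n(p)+o(1)$. If $x_{n_k}\rightharpoonup\bar x$, then $y_{n_k}\rightharpoonup\bar x-d$, so
$$\liminf_kW_{n_k}(p)\ge h(\bar x)-h(p)+\langle Fp,\bar x-p\rangle.\tag{15}$$

Averaging (9) gives $\limsup_n\frac1n\sum_{k<n}W_k(p)\le0$. By convexity and weak lower semicontinuity, any weak cluster point of the averages $\frac1n\sum_{k<n}x_k$ satisfies the hypothesis of Lemma 1. Hence $S\ne\emptyset$.

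Let $x^*\in S$. For $p=x^*$, the right side of (15) is nonnegative. Since $\{x_n\}$ is bounded, it follows that
$$\liminf_nW_n(x^*)\ge0.\tag{16}$$
Now (9) gives $\limsup_n(\|u_{n+1}-x^*\|^2-\|u_n-x^*\|^2)\le0$. Hence $\|u_n\|^2=o(n)$, which completes (a).

**Step 5.** *Conclusion.*

Steps 3 and 4 give $\langle u_n-p,r_n\rangle\to0$. Therefore (9) implies
$$\limsup_n\big(W_n(p)+Q_n(p)\big)\le0\qquad(p\in\operatorname{dom}h).\tag{17}$$
Statement (b) follows from (15), (17) and Lemma 1. By (16) and (17), both $W_n(x^*)$ and $Q_n(x^*)$ tend to zero, which is (c).

Suppose finally that $F$ is strongly monotone or $\varphi$ is strongly convex. The left side of (6) is then at least $\sigma\|x\|^2-K(1+\|x\|+\|x-y\|)$ for some $\sigma>0$, so (6) holds. If $F$ is strongly monotone, (c) gives $x_n\to x^*$ for every $x^*\in S$.

Let $\varphi$ be strongly convex. Adding the defining inequalities of two solutions and using cocoercivity shows that $F$ is constant on $S$. All solutions therefore minimize the same strictly convex function, so $S=\{x^*\}$ and $x_n\rightharpoonup x^*$. By (c) and weak lower semicontinuity of $\varphi$ and $\psi$, we have $\varphi(x_n)\to\varphi(x^*)$. For some $\sigma'>0$,
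$$\sigma'\|x_n-x^*\|^2\le\varphi(x_n)+\varphi(x^*)-2\varphi\Big(\frac{x_n+x^*}2\Big),$$
and the upper limit of the right side is at most zero. □

**Corollary 1.** *Let Conditions I hold with $\dim H<\infty$, and let $S$ be nonempty and bounded. Then the problem is coercive, and $\operatorname{dist}(x_n,S)\to0$.*

*In particular, if $\varphi+\psi$ is proper and has a nonempty bounded set of minimizers, then the Douglas–Rachford iterates ($F=0$, $\gamma>0$, $0<\lambda<2$) satisfy*
$$\operatorname{dist}\big(x_n,\operatorname{argmin}(\varphi+\psi)\big)\to0,\qquad\varphi(x_n)+\psi(y_n)\to\min(\varphi+\psi).$$

**Proof.** Fix $p_0\in S$. Let $B(\xi,r)=r$ and
$$\Theta(\xi,r)=\varphi(p_0+\xi)+\psi(p_0+\xi-d-r)-h(p_0)+\langle F(p_0+\xi),\xi\rangle.$$
Convexity and monotonicity give $\Theta(t\xi,tr)\le t\Theta(\xi,r)$ for $0<t\le1$. For $x=p_0+\xi$,
$$\Theta(\xi,0)\ge\big[h(x)-h(p_0)+\langle Fp_0,x-p_0\rangle\big]+\nu\|Fx-Fp_0\|^2,$$
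and both terms are nonnegative. If $\Theta(\xi,0)\le0$, then $Fx=Fp_0$ and $x$ minimizes $h+\langle Fp_0,\cdot\rangle$, so $x\in S$. Lemma 3 therefore gives (6), and Theorem 1 applies. □

**Corollary 2** (ADMM). *Let $\Psi,\Phi$ be proper lower semicontinuous convex functions on Euclidean spaces, and let $A,B$ be matrices. Suppose that*
$$\min\{\Psi(\xi)+\Phi(\zeta):A\xi+B\zeta=b\}$$
*has a finite optimal value $m$ and a nonempty bounded solution set $S_0$. For any $\gamma>0$ and any starting point, the subproblems in*
$$\begin{cases}\xi_{n+1}\in\operatorname{argmin}_\xi\big\{\Psi(\xi)+\frac1{2\gamma}\|A\xi+B\zeta_n-b+w_n\|^2\big\},\\ \zeta_{n+1}\in\operatorname{argmin}_\zeta\big\{\Phi(\zeta)+\frac1{2\gamma}\|A\xi_{n+1}+B\zeta-b+w_n\|^2\big\},\\ w_{n+1}=w_n+A\xi_{n+1}+B\zeta_{n+1}-b\end{cases}$$
*have solutions, and*
$$\|A\xi_n+B\zeta_n-b\|=O(n^{-1/2}),\qquad\Psi(\xi_n)+\Phi(\zeta_n)\to m,\qquad\operatorname{dist}\big((\xi_n,\zeta_n),S_0\big)\to0.$$

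**Proof.** Translate a solution to the origin and apply Lemma 3 to the objective minus $m$. After adjusting the constants, we obtain
$$\Psi(\xi)+\Phi(\zeta)+M\|A\xi+B\zeta-b\|\ge c\|(\xi,\zeta)\|-M.\tag{18}$$
We use the standard reduction to (3). Put
$$\psi(y)=\inf\{\Psi(\xi):A\xi=y\},\qquad\varphi(x)=\inf\{\Phi(\zeta):b-B\zeta=x\}.$$
Fixing $\zeta\in\operatorname{dom}\Phi$ in (18) shows that the sets $\{\xi:\Psi(\xi)\le t,\ \|A\xi\|\le t\}$ are compact. Hence $\psi$ is proper, convex and lower semicontinuous, and its defining infimum is attained when finite. The same holds for $\varphi$. So the subproblems are solvable. Moreover, $d=0$, $\min(\varphi+\psi)=m$, and (18) implies (6).

For $n\ge1$, set $x_n=b-B\zeta_n$, $y_n=A\xi_{n+1}$ and $z_n=x_n+w_n$. Then
$$y_n=\operatorname{prox}_{\gamma\psi}(x_n-w_n),\qquad z_{n+1}=y_n+w_n,\qquad x_n=\operatorname{prox}_{\gamma\varphi}(z_n).$$
This is (3) with $F=0$ and $\lambda=1$. Also $\varphi(x_n)=\Phi(\zeta_n)$ and $\psi(y_n)=\Psi(\xi_{n+1})$.

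By Theorem 1, $\|\Delta x_n\|\le\|\Delta z_n\|=O(n^{-1/2})$. The subgradients $(z_n-x_n)/\gamma\in\partial\varphi(x_n)$ have norm $o(\sqrt n)$, so $\varphi(x_{n+1})-\varphi(x_n)\to0$. Therefore $\psi(y_n)+\varphi(x_{n+1})\to m$ and $\|y_n-x_{n+1}\|=O(n^{-1/2})$. These are the first two assertions. By (18), the sequence $\{(\xi_n,\zeta_n)\}$ is bounded. Its cluster points are feasible, and they are optimal by lower semicontinuity. □

We return to (1). To include inconsistent systems, let
$$\Omega_\eta=\operatorname{argmin}_{x\in H}\sum_{i=1}^N\eta_i\operatorname{dist}(x,\Omega_i)^2.$$
This set equals $\Omega$ if $\Omega\ne\emptyset$. It is also nonempty whenever some $\Omega_i$ is bounded.

**Theorem 2.** *Let Conditions II hold, let $\Omega_\eta\ne\emptyset$, and let $\{x_n\}$ be generated by the CPP Algorithm.*

*(a) The sequence converges strongly to the unique $x^*\in\Omega_\eta$ with $f(x^*,y)\ge0$ for all $y\in\Omega_\eta$. If $\Omega\ne\emptyset$, this is the solution of (1).*

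*(b) If $\Omega\ne\emptyset$ and $\varepsilon_n\equiv0$, then $\max_i\operatorname{dist}(x_n,\Omega_i)=O(n^{-1/2})$.*

*(c) If, in addition to the assumptions of (b), $\dim H<\infty$ and the sets $\Omega_i$ are polyhedral, then $\|x_n-x^*\|=O(\rho^n)$ for some $\rho\in(0,1)$.*

**Proof.** Give $H^N$ the inner product $\sum_i\eta_i\langle x^i,y^i\rangle$, and identify $H$ with its diagonal. Let $\varphi$ be the indicator of the diagonal, let $\psi$ be that of $\prod_i\Omega_i$, and let $F$ act componentwise. Conditions I hold with $\lambda=1$ and $\nu=\beta/L^2$.

Indeed, the least-norm element is $d=(p-P_{\Omega_i}p)_i$ for any $p\in\Omega_\eta$. A point $p$ satisfies $p-d^i\in\Omega_i$ for all $i$ exactly when $p\in\Omega_\eta$, so $h=\iota_{\Omega_\eta}$. By Theorem 1, $x(T^nz)\to x^*$ for every $z\in H^N$.

By induction, $\sum_i\eta_iq_n^i=0$. Put $z_n^i=x_n-q_n^i$ and $\hat z_n^i=w_n-q_n^i$. Then $x(z_n)=x_n$ and
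$$(T\hat z_n)^i=P_{\Omega_i}(w_n-\gamma Fw_n+q_n^i)-q_n^i,\qquad z_{n+1}^i=y_n^i-q_n^i.$$
Since $T$ is nonexpansive, $\|z_{n+1}-Tz_n\|\le2\varepsilon_n$. For $n\ge m$, we obtain $\|z_n-T^{n-m}z_m\|\le2\sum_{k\ge m}\varepsilon_k$. Hence
$$\limsup_n\|x_n-x^*\|\le2\sum_{k\ge m}\varepsilon_k.$$
Letting $m\to\infty$ proves (a). Statement (b) follows from Theorem 1(a).

Statement (c) follows by a standard error-bound argument. Let $R_*$ be the map $R$ with $F$ replaced by the constant $Fx^*$. The map $\Pi z=(x(z)-x^*,R_*z)$ is piecewise affine, and its zero set $Z$ consists of fixed points of $T$. By polyhedrality, $-Fx^*=\sum_i\eta_in_i$ with $n_i$ normal to $\Omega_i$ at $x^*$. Thus $(x^*-\gamma(n_i+Fx^*))_i\in Z$.

Since $\|R_*z_n-Rz_n\|\le\gamma\|Fx_n-Fx^*\|$, Lemma 4 and strong monotonicity give, for large $n$,
$$\operatorname{dist}(z_n,Z)^2\le K\big(\|Rz_n\|^2+\|Fx_n-Fx^*\|^2\big).$$
We may take $K>\delta$. Lemma 2, applied to $z_n$ and a nearest point of $Z$, yields
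$$\operatorname{dist}(z_{n+1},Z)^2\le(1-\delta/K)\operatorname{dist}(z_n,Z)^2.$$
Finally, $\|x_n-x^*\|\le\operatorname{dist}(z_n,Z)$. □

**Remark 2.** For the method of [3], inequalities (18) and (19) of that paper give $\|t_n-x^*\|\le\|x_n-x^*\|+o(\alpha_n)$. By (2),
$$\alpha_n\gamma\|Ft_n\|\le\|x_{n+1}-x^*\|+\|x_n-x^*\|+o(\alpha_n).$$
If $Fx^*\ne0$, it follows that $\sum_n\|x_n-x^*\|=\infty$. Thus that method cannot achieve the rate in Theorem 2(c), with or without its inertial term.

Projections onto the sets $\Omega_i$ may be expensive. Since Theorem 1 needs no constraint qualification, they can be avoided by using a zero duality gap as a constraint. Consider
$$g_i(x,y)=\langle A_ix,y-x\rangle+\chi_i(y)-\chi_i(x),\tag{19}$$
where $A_i$ is bounded, linear and monotone, and $\chi_i:H\to\mathbb R$ is convex and continuous. This class contains convex minimization problems and the test problems of [3].

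Put $\omega_i=\chi_i+\iota_C$, and let $\omega_i^*$ be its conjugate. In $H^N\times H^N\times\mathbb R$, define the closed convex sets
$$\begin{aligned}D_1&=\Big\{\big((x)_i,(-A_ix)_i,s\big):x\in H,\ s+\sum_i\langle A_ix,x\rangle\le0\Big\},\\ D_2&=\Big\{\big((x^i)_i,(w^i)_i,s\big):\sum_i\big(\omega_i(x^i)+\omega_i^*(w^i)\big)\le s\Big\}.\end{aligned}$$
Each set has one strictly feasible inequality, so projecting onto it involves one scalar multiplier. For a given positive multiplier, $D_1$ requires a linear solve. The set $D_2$ requires only proximal steps for the $\omega_i$, by Moreau's identity.

**Theorem 3.** *Let Condition II.1 hold, let the $g_i$ have the form (19), and let $\Omega\ne\emptyset$. Run (3) with $\varphi=\iota_{D_1}$, $\psi=\iota_{D_2}$, $\lambda=1$, $0<\gamma<2\beta/L^2$, and the operator*
$$\mathbf F\big((x^i)_i,(w^i)_i,s\big)=\big((Fx^i)_i,0,0\big).$$
*Then the first component of $x_n$ converges strongly to the solution of (1).*

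**Proof.** By the Fenchel–Young inequality,
$$\omega_i(x)+\omega_i^*(-A_ix)+\langle A_ix,x\rangle\ge0,$$
with equality exactly when $x\in\Omega_i$. Hence taking the first component maps $D_1\cap D_2$ bijectively onto $\Omega$. In particular, $d=0$. The operator $\mathbf F$ is $\beta/L^2$-cocoercive, and the first component of any point of $S$ is the solution $x^*$ of (1).

Let $\xi\in D_1$ have first component $x$ and last component $s$, and let $\xi'\in D_2$. Then $s\le0$. An affine minorant of the function defining $D_2$ gives $s\ge-K(1+\|x\|+\|\xi-\xi'\|)$. Thus
$$\|\xi\|\le K(1+\|x\|+\|\xi-\xi'\|).$$
For a fixed $\xi_0\in D_1\cap D_2$, strong monotonicity of $F$ gives $\langle\mathbf F\xi,\xi-\xi_0\rangle\ge\|x\|-K$. Together these bounds prove (6).

The second limit in Theorem 1(c) now gives the assertion, again by strong monotonicity of $F$. □

## 4. Examples

All three examples use $\gamma=\lambda=1$ and $z_0=0$. The first shows that Corollary 1 cannot assert convergence to a single point, although this holds under (4) [12].

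**Example 1.** In $\mathbb R^3$, take $F=0$ and $\varphi(s,t,u)=-t+\iota_{\{0\}}(u)$. For numbers $1\ge\epsilon_1\ge\epsilon_2\ge\dots>0$, let $E_j$ be the set of points of $[-1,1]^2\times[0,1]$ with
$$u\ge\epsilon_i\big(t-4^{-i}(2+(-1)^is)\big)\qquad(1\le i\le j).$$
Put $E=\bigcap_jE_j$. Replacing $u$ by $\max\{u,\epsilon_{j+1}\}$ maps $E_j$ into $E$. So their Hausdorff distance is at most $\epsilon_{j+1}$.

For $\psi=\iota_{E_j}$, the unique solution is $((-1)^j,3\cdot4^{-j},0)$. By Corollary 1, there is $n_j>n_{j-1}$ at which the first coordinate of the iterate is within $1/4$ of $(-1)^j$. A fixed iterate depends continuously on the compact convex set in the Hausdorff metric. We can therefore choose $\epsilon_{j+1}$ so small that any perturbation of $E_j$ of that size moves this iterate by less than $1/4$.

Choose the $\epsilon_j$ inductively in this way, and take $\psi=\iota_E$. Then $S=[-1,1]\times\{0\}\times\{0\}$ is compact. Nevertheless, the first coordinate of $x_n$ is infinitely often above $1/2$ and infinitely often below $-1/2$.

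The second example shows that, in infinite dimensions, boundedness of $S$ cannot replace coercivity.

**Example 2.** In $H=\bigoplus_{j\ge1}\mathbb R^2$, let $\varphi$ and $\psi$ be the indicators of $\bigoplus_j\mathbb R(1,0)$ and $\bigoplus_j\mathbb R(1,1/j)$. Let $F\equiv a$. Then $S=\{0\}$.

If the two lines in a block coincided and $a=(1,0)$, we would have $x_n=-na$ in that block. Letting $j\to\infty$ shows that the bounded linear map $a\mapsto x_n$ has norm at least $n$. By the uniform boundedness principle, $\{x_n\}$ is unbounded for some $a$.

The classical theory of (3) applies to arbitrary maximally monotone operators. The last example shows that Theorem 1 does not, even when $F$ is strongly monotone. It uses the polynomials from Fejér's construction of a divergent Fourier series [22].

**Example 3.** The sums $\sum_{k\le l}k^{-1}\sin k\theta$ are uniformly bounded. Hence, for a small absolute constant $c>0$, all the polynomials
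$$\sum_jc_j\zeta^j=c\sum_{k=1}^l\frac{\zeta^{m(l-k)}-\zeta^{m(l+k)}}k$$
have modulus less than $1$ on the unit circle. By the discrete bounded real lemma [23], for any real polynomial with this property there is a real matrix
$$X=\begin{pmatrix}c_0&e^\top\\ b&A\end{pmatrix},\qquad\|X\|\le1,\qquad c_j=e^\top A^{j-1}b\quad(j\ge1).$$
The linear map $J(s,q)=\frac12\big((s,q)+X(s,-q)\big)$ is firmly nonexpansive. It is therefore the resolvent of a maximally monotone operator whose graph contains $(0,0)$.

Replace $\operatorname{prox}_\psi$ by $J$ in (3). Let $\varphi$ be the indicator of the first coordinate axis, and let $F(s,q)=(s-a,q)$. Writing $z_n=(t_n,q_n)$, we have $x_n=(t_n,0)$ and
$$(t_{n+1},q_{n+1})=\tfrac12\big((a,q_n)+X(a,q_n)\big).$$
For $a=1$, the binomial theorem gives
$$t_{n+1}=\frac12+\frac1{2^{n+1}}\sum_{j=0}^n\binom nj\sigma_j,\qquad\sigma_j=c_0+\dots+c_j.$$
All $\sigma_j$ are nonnegative, and $\sigma_j=c\sum_{k\le l}1/k$ when $|j-ml|<m$. Take $m=l$ and $n=2l^2$. By Chebyshev's inequality, these indices carry at least half of the binomial mass. Thus $t_{n+1}\ge\frac c4\log l$.

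Now form the direct sum over $l$. By the uniform boundedness principle, some $a\in\ell^2$ makes $\{x_n\}$ unbounded, although the two domains meet and $F$ is strongly monotone.

## 5. Conclusions

For coercive problems built from two closed convex functions and a cocoercive operator, three-operator splitting does not need Lagrange multipliers. Its primal iterates are bounded and all their weak cluster points are solutions. In finite dimensions, this covers Douglas–Rachford splitting and ADMM whenever the solution set is nonempty and bounded.

For bilevel systems with a strongly monotone Lipschitz upper level, the result gives strong convergence with a constant step. For general lower-level bifunctions, the method uses approximate projections onto the individual solution sets, which is a stronger requirement than the extragradient steps of [3]. For the class (19), proximal steps, linear solves and scalar searches suffice.
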